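\documentclass[10pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,enumerate,cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\an}[1]{[\![#1]\!]}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[The contraction principle for projected solutions]{On the Contraction Principle for Projected Solutions of Quasi Equilibrium Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A contraction hypothesis is known to give projected solutions of a quasi equilibrium problem when the metric projection is nonexpansive, which is essentially a Hilbert space requirement. We study what happens without it. Among Banach spaces with the Kadec--Klee property, we characterize those in which a small Lipschitz constant guarantees a projected solution on every weakly compact convex set. In $\ell_p$ the threshold is exactly the reciprocal of Franchetti's constant. In $L_p$ and $W_0^{1,p}$, $p\ne2$, no positive constant is small enough. Nevertheless, given $L<1/2$, every separable Banach space has an equivalent norm for which the constant $L$ suffices, and $1/2$ cannot be replaced by a larger number. Finally, we apply the results to quasi variational inequalities.
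\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space and $f:X\times X\to\R$ a bifunction. For a nonempty set $D\subseteq X$, the \emph{equilibrium problem} $EP(f,D)$ asks for $z\in D$ such that
\[
f(z,y)\ge0,\quad\forall y\in D .
\]
In a \emph{quasi equilibrium problem} $QEP(f,\Phi)$, the set $D$ is the value at the unknown point of a constraint map $\Phi:C\rightrightarrows X$, $C\subseteq X$. If $\Phi$ does not take its values in $C$, there may be no point with $x\in\Phi(x)$. This led to the following notion, proposed in \cite{ASV} for quasi variational inequalities and in \cite{CZ} for equilibrium problems. Let $S(x)$ be the solution set of $EP(f,\Phi(x))$ and let $P_C$ be the metric projection onto $C$. A point $x\in C$ is a \emph{projected solution} if
\begin{equation}\label{eq:PS}
x\in P_C(z)\quad\text{for some }z\in S(x).
\end{equation}
For a single-valued $S$, this is the best approximation problem
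\[
\|S(x)-x\|=d(S(x),C),
\]
which Fan \cite{Fan} solved for continuous $S$ and compact convex $C$.

Existence results for \eqref{eq:PS} in Banach spaces, such as those in \cite{ADMS,BC,CGMS}, rely on norm compactness. To avoid it, Bianchi, Miglierina and Ramazannejad \cite{BMR} studied the iteration
\begin{equation}\label{eq:alg}
z_n\in S(x_n),\qquad x_{n+1}\in P_C(z_n).
\end{equation}
Under weak compactness and weak continuity assumptions, they obtain a projected solution provided that $\|x_{n+1}-x_n\|\to0$. They secure this asymptotic regularity when $S$ is a contraction \emph{and $P_C$ is nonexpansive} \cite[Proposition 3.9 and Remark 3.10]{BMR}. The same two ingredients underlie the linearly convergent method in $\R^n$ of \cite{AJSV}.

As noted in \cite{BMR}, the second hypothesis fails in general normed spaces. In dimension at least three, it holds for all closed convex sets only in Hilbert spaces \cite{Phelps}. The same restriction appears in approximation theory. Fan's theorem has been extended to condensing and nonexpansive maps on convex subsets of Hilbert spaces, and to condensing maps on balls of Banach spaces \cite{Lin,SW,LY}. To our knowledge, the following question has remained unanswered: \emph{in which Banach spaces, and for which Lipschitz constants, does a contraction on an arbitrary weakly compact convex set have a projected solution?}

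In this paper we attach to $X$ the threshold $\tau(X)$ of the Lipschitz constants that guarantee existence, and we prove the following.
\begin{itemize}
\item If $X$ has the Kadec--Klee property, for instance if it is uniformly convex, then $\tau(X)>0$ if and only if an explicit constant $K(X)$ of the norm is finite. Moreover, $\tau(X)$ is of the order of $1/K(X)$ (Theorem \ref{th:criterion}).
\item For $1<p<\infty$, $p\neq2$, one has $\tau(L_p)=\tau(W_0^{1,p})=0$. In these spaces, contractions with arbitrarily small constant may have neither exact nor approximate projected solutions (Corollary \ref{cor:Lp}).
\item For $1<p<\infty$ one has $\tau(\ell_p)=1/k_p$, where $k_p\in[1,2)$ is the constant in \eqref{eq:kp}. No equivalent norm does better (Theorems \ref{th:upper} and \ref{th:lp}).
\item Every separable Banach space has equivalent norms with $\tau(X)\ge\frac12-\varepsilon$, and $\frac12$ is the best such universal constant (Theorem \ref{th:renorm}).
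\end{itemize}
The existence results require no weak continuity of the data and no asymptotic regularity. They cannot be obtained from \eqref{eq:alg}: among reflexive strictly convex spaces, smallness of the Lipschitz constant forces asymptotic regularity only in isomorphs of Hilbert spaces (Proposition \ref{prop:alg}).

The paper is organized as follows. Section 2 collects the tools. Section 3 contains the characterization, and Section 4 the exact threshold of $\ell_p$. Section 5 is devoted to the renorming theorem, and Section 6 to quasi variational inequalities.

\section{Preliminaries}

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. Weak convergence is denoted by $\wto$. We adopt the conventions $1/0=\infty$ and $1/\infty=0$.

\subsection{Set-valued maps and noncompactness}

A map $\Phi:C\rightrightarrows X$ is \emph{$L$-Lipschitz} if
\[
\Phi(x)\subseteq\Phi(y)+L\|x-y\|B_X,\quad\forall x,y\in C .
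\]
The metric projection is $P_C(z)=\{x\in C:\|z-x\|=d(z,C)\}$. It has nonempty values when $C$ is nonempty and weakly compact.

For a closed convex set $C$ and a bounded set $A\subseteq C$, the \emph{Hausdorff measure of noncompactness with centres in $C$} is
\[
\chi_C(A)=\inf\{r>0: A\subseteq F+rB_X\text{ for some finite }F\subseteq C\}.
\]
We write $\chi=\chi_X$. Compact sets $F\subseteq C$ give the same infimum. Hence $\chi_C(\overline{\conv}\,A)=\chi_C(A)$. Moreover, $\chi_C(A)=0$ exactly when $A$ is relatively compact. If $\Phi$ is $L$-Lipschitz with compact values, then $\Phi(A)\subseteq\Phi(F)+LrB_X$ whenever $A\subseteq F+rB_X$, so that
\begin{equation}\label{eq:chiLip}
\chi(\Phi(A))\le L\,\chi_C(A),\quad\text{for all bounded } A\subseteq C.
\end{equation}

\begin{lemma}\label{lem:seq}
Let $C$ be closed and convex, $A\subseteq C$ relatively weakly compact, and $r<\chi_C(A)$. Then $A$ contains a sequence $x_n\wto x\in C$ with $\liminf_n\|x_n-x\|\ge r$.
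\end{lemma}

\begin{proof}
Choose inductively $x_n\in A$ with $d(x_n,\conv\{x_1,\dots,x_{n-1}\})>r$. A subsequence converges weakly to some $x\in\overline{\conv}\{x_k:k\ge1\}$. Given $\varepsilon>0$, the point $x$ lies within $\varepsilon$ of some $\conv\{x_1,\dots,x_k\}$. Then $\|x_n-x\|>r-\varepsilon$ for $n>k$.
\end{proof}

\subsection{Weakly null sequences}

Fix a free ultrafilter $\U$ on $\N$. For a bounded sequence $y=(y_n)$ in $X$, put
\[
\an{y}=\lim_{n,\U}\|y_n\|.
\]
Points of $X$ are identified with constant sequences, and $W$ denotes the space of weakly null sequences in $X$. Finitely many limits along $\U$ are ordinary limits along a common subsequence, so the notions below do not depend on $\U$. Weak lower semicontinuity of the norm gives, for $a\in X$ and $v\in W$,
\begin{equation}\label{eq:lsc}
\|a\|\le\an{a+v},\qquad \an{v}\le2\an{a+v}.
\end{equation}

\begin{definition}\label{def:K}
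The space $X$ has
\begin{enumerate}
\item the \emph{Kadec--Klee property} if $\an{a+v}>\|a\|$ whenever $a\in X$, $v\in W$ and $\an v>0$;
\item the \emph{(nonstrict) Opial property} if $\an v\le\an{a+v}$ for all $a\in X$, $v\in W$.
\end{enumerate}
We denote by $K(X)$ the least $K\ge0$ such that, for all $a\in X$ and $v,w\in W$,
\begin{equation}\label{eq:K}
\an{a+v}\le\an{a+w}\quad\Longrightarrow\quad\an v\le K\an w .
\end{equation}
If there is no such $K$, we set $K(X)=\infty$.
\end{definition}

Thus $K(X)<\infty$ means that, at every point, the effect of a weakly null perturbation on the norm determines its size up to a fixed factor. In other words, the pointwise asymptotic moduli of convexity and smoothness of Milman \cite{Milman} are uniformly equivalent. This should be distinguished from Kalton's property (M) \cite{Kalton}, which concerns the dependence of $\an{a+v}$ on $a$. Taking $w=0$, we see that $K(X)<\infty$ implies the Kadec--Klee property. In $\ell_p$, $1<p<\infty$, one has
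\begin{equation}\label{eq:mp}
\an{a+v}^p=\|a\|^p+\an v^p,\quad a\in\ell_p,\ v\in W .
\end{equation}
Hence $\ell_p$ has the Opial property and $K(\ell_p)=1$.

The next lemma is a known type of partial unconditionality, in the spirit of \cite{MR}. We prove the form that we need.

\begin{lemma}\label{lem:free}
Let $(y_n)\in W$, $m\in\N$ and $\varepsilon>0$.
\begin{enumerate}[(i)]
\item Let $j_F\in B_{X^*}$ be given for each $m$-element set $F\subseteq\N$. Every infinite subset of $\N$ contains an infinite set $M$ such that
\[
\sum_{n\in M\setminus F}|j_F(y_n)|\le\varepsilon\quad\text{for all $m$-element sets }F\subseteq M.
\]
\item After passing to a subsequence, for all $\alpha\in\ell_1$ and all $F\subseteq\N$ with $|F|\le m$,
\[
\Big\|\sum_{n\in F}\alpha_ny_n\Big\|\le\Big\|\sum_{n}\alpha_ny_n\Big\|+\varepsilon\|\alpha\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that the given infinite set is $\N$. For $|F|<m$, define by downward induction $j_F=w^*\text{-}\lim_{n,\U}j_{F\cup\{n\}}$. Put $\varepsilon_k=4^{-k}\varepsilon$. Choose $n_1<n_2<\cdots$ so that, for every $F\subseteq\{n_1,\dots,n_{k-1}\}$,
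\begin{align*}
|j_F(y_{n_k})|&\le\varepsilon_k&&\text{if }|F|\le m,\\
|(j_{F\cup\{n_k\}}-j_F)(y_{n_l})|&\le\varepsilon_k&&\text{if }|F|<m\text{ and }l<k .
\end{align*}
These are finitely many conditions on $n_k$, and each holds on a set in $\U$.

Let $M=\{n_k:k\ge1\}$, let $F\subseteq M$ have $m$ elements, and let $n_l\notin F$. Start from $F\cap\{n_1,\dots,n_{l-1}\}$ and add the other elements of $F$ in increasing order. This gives $|j_F(y_{n_l})|\le\sum_{k\ge l}\varepsilon_k$. Summing over $l$ proves (i).

(ii) It is enough to consider $\|\alpha\|_\infty=1$ and, treating each size in turn, $|F|=m$. Let $\Gamma$ be a finite subset of $[-1,1]^m$ which is $\eta$-dense for the $\ell_1$ norm. For $\gamma\in\Gamma$ and $F=\{i_1<\dots<i_m\}$, let $j_F^\gamma$ be a norming functional of $\sum_k\gamma_ky_{i_k}$. Apply (i), with $\eta$ in place of $\varepsilon$, successively for each $\gamma$. Testing $\sum_n\alpha_ny_n$ with $j_F^\gamma$, where $\gamma$ is $\eta$-close to $\alpha|_F$, gives the inequality with error $\eta(1+2\sup_n\|y_n\|)$.
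\end{proof}

Our examples are modelled on the simplex
\[
\Delta=\Big\{t\in\ell_1: t_i\ge0,\ \sum_it_i\le1\Big\}.
\]
If $(u_i)\in W$, the set $\{\sum_it_iu_i:t\in\Delta\}$ is convex and weakly compact. Indeed, $\Delta$ is $\sigma(\ell_1,c_0)$-compact, and $t\mapsto\sum_it_iu_i$ is continuous from this topology to the weak one.

For $\theta>0$, define $\sigma_\theta:\Delta\to\Delta$ by $\sigma_\theta(t)_i=\max\{t_i-\theta,0\}$. This map is nonexpansive in each coordinate and satisfies $\|\sigma_\theta(t)-t\|_\infty\le\theta$. Each $\sigma_\theta(t)$ has at most $1/\theta$ nonzero coordinates.

\subsection{Three classical results}

Lin and Sternfeld \cite{LS} proved that every convex subset of a normed space which is not totally bounded has a Lipschitz self-map $G_1$ with $\inf_t\|G_1(t)-t\|>0$. We use their theorem as follows.

\begin{lemma}\label{lem:G}
There are absolute constants $\delta\in(0,1)$, $\Lambda>0$ and a map $G:\Delta\to\Delta$ such that, for all $t,t'\in\Delta$, the vector $G(t)$ has at most $1/\delta$ nonzero coordinates and
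\[
\|G(t)-t\|_\infty\ge\delta,\qquad\|G(t)-G(t')\|_1\le\Lambda\|t-t'\|_\infty .
\]
\end{lemma}

\begin{proof}
Regard $\Delta$ as a subset of $c_0$. Let $G_1:\Delta\to\Delta$ be $\Lambda_1$-Lipschitz, with $\|G_1(t)-t\|_\infty\ge2\delta>0$ for all $t$. Take $G=\sigma_\delta\circ G_1$ and $\Lambda=2\Lambda_1/\delta$.
\end{proof}

For $1<p<\infty$ and $1/p+1/q=1$, put
\begin{equation}\label{eq:kp}
k_p=\max_{0\le s\le1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{q-1}+(1-s)^{q-1}\big)^{1/q}.
\end{equation}
One has $k_2=1$ and $1<k_p<2$ for $p\ne2$. For instance, $1/k_4\approx0.825$. For fixed $s\in(0,1)$, the product in \eqref{eq:kp} tends to $2\max\{s,1-s\}$ as $p\to1$ or $p\to\infty$. Hence $k_p\to2$ in both cases.

\begin{theorem}[Franchetti \cite{Fr}; see also \cite{SS}]\label{th:Fr}
Every real random variable $\xi\in L_p$ satisfies $\|\xi-\mathbb E\xi\|_p\le k_p\|\xi\|_p$. Equality holds for some $\xi\neq0$ on a probability space with two points.
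\end{theorem}

Finally, we need Krivine's theorem in its form with identically distributed blocks. A sequence is \emph{$1$-spreading} if it is isometrically equivalent to all its subsequences.

\begin{theorem}[Krivine \cite{Kr}, Lemberg \cite{Le}]\label{th:Kr}
Let $(e_n)$ be a $1$-spreading sequence in a Banach space, equivalent to the unit vector basis of $\ell_p$, $1<p<\infty$. For all $m\in\N$ and $\varepsilon>0$ there are scalars $c_1,\dots,c_r$ such that the vectors $b_i=\sum_{k=1}^rc_ke_{ir+k}$ satisfy
\[
(1-\varepsilon)\|\alpha\|_p\le\Big\|\sum_{i=1}^m\alpha_ib_i\Big\|\le(1+\varepsilon)\|\alpha\|_p,\quad\forall\alpha\in\R^m .
\]
\end{theorem}

\section{Projected solutions for contractive constraint maps}

We first fix the class of problems.

\begin{definition}\label{def:tau}
A triple $(C,\Phi,f)$ is \emph{admissible} if
\begin{enumerate}[(i)]
\item $C\subseteq X$ is nonempty, convex and weakly compact;
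\item $\Phi:C\rightrightarrows X$ has nonempty compact convex values, and $\Phi(C)$ is relatively weakly compact;
\item $f:X\times X\to\R$ is continuous, and for every $z\in X$ we have $f(z,z)=0$ and $f(z,\cdot)$ is quasiconvex.
\end{enumerate}
The space $X$ has \emph{property $(P_L)$} if $QEP(f,\Phi)$ has a projected solution for every admissible triple with $\Phi$ $L$-Lipschitz. We set
\[
\tau(X)=\sup\{L\ge0: X\text{ has }(P_L)\}.
\]
\end{definition}

\begin{remark}\label{rem:S}
Property $(P_L)$ also covers a contraction hypothesis on the solution map, as in \cite{BMR}. Suppose that the solution map $S$ of an arbitrary quasi equilibrium problem on $C$ is $L$-Lipschitz and satisfies (ii). The projected solutions of the admissible triple $(C,S,0)$ are exactly those of the original problem.

Conversely, every single-valued map $S$ is the solution map of the problem with $\Phi(x)=\{S(x)\}$. All our counterexamples are of this kind. In a reflexive space, (i) says that $C$ is nonempty, convex, closed and bounded, and the condition on $\Phi(C)$ is automatic for Lipschitz maps with compact values.
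\end{remark}

Let $\kappa(X)\in[0,\infty]$ be the least constant such that
\[
\chi_C(P_C(Z))\le\kappa(X)\,\chi(Z)
\]
for all nonempty convex weakly compact sets $C$ and all relatively weakly compact sets $Z$. We set $\kappa(X)=\infty$ if no finite constant works. This number replaces the Lipschitz constant of $P_C$, through the classical argument of Darbo \cite{Darbo}.

\begin{proposition}\label{prop:inv}
Let $C$ be nonempty, convex and weakly compact. Let $\Psi:C\rightrightarrows X$ have nonempty values and relatively weakly compact range, and let $\chi(\Psi(B))\le L\chi_C(B)$ for all $B\subseteq C$. If $\kappa(X)<\infty$ and $\kappa(X)L<1$, there is a nonempty compact convex set $A\subseteq C$ with $P_C(\Psi(A))\subseteq A$.
\end{proposition}

\begin{proof}
Put $A_0=C$ and $A_{k+1}=\overline{\conv}\,P_C(\Psi(A_k))$. These sets are nonempty, convex, weakly compact and decreasing. They satisfy $\chi_C(A_{k+1})\le\kappa(X)L\,\chi_C(A_k)$. Hence $A=\bigcap_kA_k$ is nonempty, convex and compact. Finally, $P_C(\Psi(A))\subseteq A_{k+1}$ for every $k$.
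\end{proof}

\begin{theorem}\label{th:exist}
If $L<1/\kappa(X)$, then $X$ has $(P_L)$. In particular, $\tau(X)\ge1/\kappa(X)$.
\end{theorem}

\begin{proof}
Let $(C,\Phi,f)$ be admissible, with $\Phi$ $L$-Lipschitz. By \eqref{eq:chiLip}, Proposition \ref{prop:inv} applies to $\Phi$ and gives a set $A$. The set $D=\overline{\conv}\,\Phi(A)$ is compact. On $A\times D$, consider the map
\[
(x,z)\mapsto P_A(z)\times\operatorname*{argmin}_{y\in\Phi(x)}f(z,y).
\]
It has nonempty convex values, and its graph is closed by Berge's maximum theorem. By the Kakutani--Fan--Glicksberg theorem, it has a fixed point $(x,z)$. Then $z\in\Phi(x)$ and $f(z,y)\ge f(z,z)=0$ for all $y\in\Phi(x)$. Since $\emptyset\ne P_C(z)\subseteq A$, we have $d(z,A)=d(z,C)$. Therefore $x\in P_C(z)$.
\end{proof}

To estimate $\kappa(X)$, consider a closed convex set $C$ and sequences
\begin{equation}\label{eq:data}
x_n\in P_C(z_n),\qquad x_n\wto x,\qquad z_n\wto z .
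\end{equation}
With them we always associate
\begin{equation}\label{eq:auvw}
a=z-x,\qquad u_n=x_n-x,\qquad w_n=z_n-z,\qquad v_n=w_n-u_n .
\end{equation}
Since $x\in C$, we have $\|a+v_n\|=\|z_n-x_n\|\le\|z_n-x\|=\|a+w_n\|$. If $K(X)<\infty$, it follows that
\begin{equation}\label{eq:uv}
\an v\le K(X)\an w,\qquad\an u\le(K(X)+1)\an w .
\end{equation}

\begin{lemma}\label{lem:kappa}
Suppose that $\an u\le k\an w$ for all sequences \eqref{eq:data}. Then $\kappa(X)\le2k$. If $X$ has the Opial property, then $\kappa(X)\le k$.
\end{lemma}

\begin{proof}
Let $r<\chi_C(P_C(Z))$ and $\rho>\chi(Z)$. By Lemma \ref{lem:seq}, after passing to a subsequence, we have sequences \eqref{eq:data} with $\an u\ge r$ and with all $z_n$ in one ball $b+\rho B_X$. Thus $\an{(z-b)+w}\le\rho$. This gives $\an w\le2\rho$ by \eqref{eq:lsc}, and $\an w\le\rho$ under the Opial property. Hence $r\le2k\rho$, respectively $r\le k\rho$.
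\end{proof}

We now show that the sufficient condition $K(X)<\infty$ is also necessary.

\begin{theorem}\label{th:criterion}
There is an absolute constant $c$ such that every Banach space $X$ with the Kadec--Klee property satisfies
\[
\frac1{2(K(X)+1)}\le\frac1{\kappa(X)}\le\tau(X)\le\frac c{K(X)} .
\]
In particular, the following are equivalent:
\begin{enumerate}[(i)]
\item $X$ has $(P_L)$ for some $L>0$;
\item $K(X)<\infty$;
\item $\kappa(X)<\infty$.
\end{enumerate}
Moreover, for every $L>c/K(X)$ there are a convex weakly compact set $C$ and a single-valued $L$-Lipschitz map $S:C\to X$, with relatively weakly compact range, such that
\begin{equation}\label{eq:gap}
\inf_{x\in C}\big(\|S(x)-x\|-d(S(x),C)\big)>0 .
\end{equation}
\end{theorem}

\begin{proof}
The first two inequalities follow from \eqref{eq:uv}, Lemma \ref{lem:kappa} and Theorem \ref{th:exist}. For the remaining assertions, take $a\in X$ and $v,w\in W$ with
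\[
\an{a+v}\le\an{a+w},\qquad\an v>0 .
\]
The Kadec--Klee property gives $\varphi:=\an{a+w}-\|a\|>0$, and so $\an w>0$. The constant $K(X)$ is the supremum of $\an v/\an w$ over such triples. It is therefore enough to construct a map $S$ satisfying \eqref{eq:gap}, with Lipschitz constant at most $c\an w/\an v$.

Let $G,\delta,\Lambda$ be as in Lemma \ref{lem:G}, and put $M=8/\delta$. Passing to a subsequence, and keeping the numbers $\an v$, $\an w$ fixed, we may assume that for all $n$
\begin{gather*}
\|a+v_n\|\le\|a\|+2\varphi,\qquad\|a+w_n\|\ge\|a\|+\varphi/2,\\
\|v_n\|\ge\an v/2,\qquad\|w_n\|\le2\an w .
\end{gather*}
Let $j_n$ and $j_n'$ be norming functionals of $a+w_n$ and $v_n$, respectively. For $s\ge8$,
\begin{equation}\label{eq:jn}
j_n(a+sw_n)=s\,j_n(a+w_n)-(s-1)j_n(a)\ge\|a\|+4\varphi .
\end{equation}
Applying Lemma \ref{lem:free}(i) four times with $m=1$, we may also assume that
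\begin{equation}\label{eq:bio}
M\sum_{l\ne n}\big(|j(v_l)|+|j(w_l)|\big)\le\min\{\varphi,\an v/4\}
\end{equation}
for all $n$ and $j\in\{j_n,j_n'\}$.

Define
\[
d_i=M(w_{3i-2}-w_{3i-1}),\qquad h_i=d_i-v_{3i},\qquad C=\Big\{\sum_it_ih_i:t\in\Delta\Big\}.
\]
The set $C$ is convex and weakly compact. Let $\alpha\in\ell_1$, and choose $i$ with $|\alpha_i|=\|\alpha\|_\infty$. Testing with $j'_{3i}$ and using \eqref{eq:bio}, we get
\begin{equation}\label{eq:coef}
\Big\|\sum_l\alpha_lh_l\Big\|\ge\frac{\an v}4\,\|\alpha\|_\infty .
\end{equation}
Hence the formula
\[
S\Big(\sum_it_ih_i\Big)=a+\sum_iG(t)_i\,d_i
\]
defines a map on $C$, whose range is relatively weakly compact. Since $\|d_i\|\le4M\an w$, Lemma \ref{lem:G} and \eqref{eq:coef} show that $S$ is Lipschitz with constant $c\an w/\an v$, where $c=16M\Lambda$.

Let $x=\sum_it_ih_i\in C$ and $s=G(t)$. The point $\sum_is_ih_i$ belongs to $C$. By convexity of the norm,
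\[
d(S(x),C)\le\Big\|a+\sum_is_iv_{3i}\Big\|\le\|a\|+2\varphi .
\]
On the other hand,
\[
S(x)-x=a+\sum_iM(s_i-t_i)(w_{3i-2}-w_{3i-1})+\sum_it_iv_{3i}.
\]
There is $i$ with $|s_i-t_i|\ge\delta$. For one of the indices $n=3i-2$ and $n=3i-1$, the coefficient of $w_n$ is therefore at least $8$. Every other term of the two sums has index different from $n$ and coefficient of modulus at most $M$. By \eqref{eq:jn} and \eqref{eq:bio},
\[
\|S(x)-x\|\ge j_n(S(x)-x)\ge\|a\|+3\varphi .
\]
Thus the infimum in \eqref{eq:gap} is at least $\varphi$.
\end{proof}

The criterion fails in the usual function spaces. Below, $W_0^{1,p}(\Omega)$ carries the norm $\|\nabla\cdot\|_p$, and $\Omega\subseteq\R^d$ is nonempty, bounded and open.

\begin{corollary}\label{cor:Lp}
Let $1<p<\infty$, $p\ne2$. Let $X$ be $L_p[0,1]$, $W_0^{1,p}(\Omega)$, or $\ell_2\oplus_p\ell_2$. Then $\tau(X)=0$. More precisely, for every $L>0$ there are a nonempty closed bounded convex set $C$ and an $L$-Lipschitz map $S:C\to X$ satisfying \eqref{eq:gap}.
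\end{corollary}

\begin{proof}
These spaces are uniformly convex, so it suffices to prove that $K(X)=\infty$. In each of them we exhibit $a\in X$ and $y,y'\in W$, with $\an y,\an{y'}>0$, such that
\[
\an{a+ty}^p-\|a\|^p\sim c_1t^2\quad(t\to0^+),\qquad\an{a+sy'}^p-\|a\|^p=c_2s^p\quad(s>0),
\]
with $c_1,c_2>0$. For small $t$, choose $s$ so that the two left-hand sides agree. Then $s$ is of order $t^{2/p}$. If $p>2$, then $s/t\to\infty$, and we use $v=sy'$, $w=ty$ in \eqref{eq:K}. If $p<2$, then $t/s\to\infty$, and we exchange the roles.

In $L_p[0,1]$, take $a=1_{[0,1/2]}$, $y_n=r_{n+1}1_{[0,1/2]}$ and $y_n'=r_{n+1}1_{[1/2,1]}$, where $r_n$ are the Rademacher functions. The two increments are $((1+t)^p+(1-t)^p-2)/4$ and $s^p/2$.

In $\ell_2\oplus_p\ell_2$, take $a=(e_1,0)$, $y_n=(e_{n+1},0)$ and $y_n'=(0,e_n)$. The increments are $(1+t^2)^{p/2}-1$ and $s^p$.

In $W_0^{1,p}(\Omega)$, take balls $B,B'$ with disjoint closures contained in $\Omega$. Choose $a\in C_c^\infty(\Omega)$ with $a(x)=x_1$ on $B$ and $a=0$ on $B'$. Choose nonzero test functions $\psi,\psi'$ supported in $B,B'$, and put $y_n=n^{-1}\psi\sin(nx_1)$, $y'_n=n^{-1}\psi'\sin(nx_1)$. The first increment is
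\[
\frac1{2\pi}\int_B\int_0^{2\pi}\big(|1+t\psi(x)\cos\theta|^p-1\big)\,d\theta\,dx\sim c_1t^2 .
\]
The second one is a positive multiple of $s^p$, because $a$ vanishes on $B'$.
\end{proof}

Along the iteration \eqref{eq:alg}, one has $\|x_{n+1}-x_n\|\ge\|S(x_n)-x_n\|-d(S(x_n),C)$. In these examples, therefore, no generated sequence is asymptotically regular. The space $\ell_2\oplus_p\ell_2$ shows that this happens for norms arbitrarily close to a Hilbert norm.

Even when projected solutions exist, the iteration need not find them. This follows from two classical theorems on complemented subspaces.

\begin{proposition}\label{prop:alg}
Let $X$ be reflexive and strictly convex, and let $L>0$. Suppose that all sequences \eqref{eq:alg} are asymptotically regular whenever $C$ is a segment and $S:C\to X$ is affine and $L$-Lipschitz. Then $X$ is isomorphic to a Hilbert space.
\end{proposition}

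\begin{proof}
Let $Y$ be a closed subspace, $z_0\neq z_1$, and $x_i=P_Y(z_i)$. Suppose that $\|z_0-z_1\|\le L\|x_0-x_1\|$. On $C=[x_0,x_1]$, the affine map with $S(x_0)=z_1$ and $S(x_1)=z_0$ is $L$-Lipschitz. The sequence \eqref{eq:alg} starting from $x_0$ then alternates between $x_0$ and $x_1$, a contradiction.

Hence $P_Y$ is a Lipschitz retraction onto $Y$. A reflexive subspace which is a Lipschitz retract is complemented \cite{Lind}. A Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space \cite{LT}.
\end{proof}

\section{The exact threshold of $\ell_p$}

In this section $1<p<\infty$. We begin by interpreting $k_p$ in terms of projections onto lines.

\begin{lemma}\label{lem:line}
If $h$ is the point nearest to $z$ on a one-dimensional subspace of $\ell_p$, then $\|h\|_p\le k_p\|z\|_p$. Equality holds for some nonzero $h,z\in\ell_p^2$.
\end{lemma}

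\begin{proof}
Put $r=z-h$. The case $r=0$ is trivial, so assume $\|r\|_p=1$. Optimality gives $\sum_i|r_i|^{p-1}\operatorname{sgn}(r_i)h_i=0$. On the support of $r$, consider the probability weights $|r_i|^p$ and the variable $\xi_i=z_i/r_i$. Then $\mathbb E\xi=1$ and $\xi_i-\mathbb E\xi=h_i/r_i$. By Theorem \ref{th:Fr},
\[
\sum_{r_i\ne0}|h_i|^p\le k_p^p\sum_{r_i\ne0}|z_i|^p .
\]
Since $h_i=z_i$ when $r_i=0$, and $k_p\ge1$, the inequality follows.

For equality, take an extremal $\xi$ on a two-point probability space, whose $L_p$ space is isometric to $\ell_p^2$. Put $z=\xi$ and $h=\xi-\mathbb E\xi$. For every $s\in\R$ we have $\|z-sh\|_p\ge|\mathbb E\xi|=\|z-h\|_p$, so $h$ is the nearest point to $z$ on $\R h$.
\end{proof}

The upper bound for the threshold does not depend on the choice of an equivalent norm.

\begin{theorem}\label{th:upper}
If a Banach space $X$ contains a subspace isomorphic to $\ell_p$, then $\tau(X)\le1/k_p$. More precisely, for every $L>1/k_p$ there is a single-valued $L$-Lipschitz map, defined on a convex weakly compact set and with relatively weakly compact range, which has no projected solution.
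\end{theorem}

\begin{proof}
For $\alpha\in\ell_1$, put $\|\alpha\|_{(m)}=\max_{|F|\le m}\|\alpha|_F\|_p$. We first claim that, for all $m\in\N$ and $\varepsilon>0$, there is $(y_n)\in W$ such that
\begin{align}
\Big\|\sum_n\alpha_ny_n\Big\|&\ge(1-\varepsilon)\|\alpha\|_{(m)}&&\text{for all }\alpha\in\ell_1,\label{eq:low}\\
\Big\|\sum_n\alpha_ny_n\Big\|&\le(1+\varepsilon)\|\alpha\|_p&&\text{if $\alpha$ has at most $m$ nonzero terms.}\label{eq:up}
\end{align}
Take a sequence in $X$ equivalent to the basis of $\ell_p$. By \cite{BS}, a subsequence $(x_n)$ has a spreading model. This is a $1$-spreading sequence $(e_n)$ such that
\[
\Big\|\sum_{i\le k}\alpha_ie_i\Big\|=\lim_{n_1\to\infty,\ n_1<\dots<n_k}\Big\|\sum_{i\le k}\alpha_ix_{n_i}\Big\|,
\]
and it is again equivalent to the basis of $\ell_p$. Apply Theorem \ref{th:Kr} with $\varepsilon/3$, and put $y_n=\sum_kc_kx_{(n_0+n)r+k}$ with $n_0$ large. This sequence is weakly null, and it satisfies both estimates, with $\varepsilon/2$, for all $\alpha$ with at most $m$ nonzero terms. Since $\|\alpha\|_\infty\le\|\alpha\|_{(m)}$, Lemma \ref{lem:free}(ii) gives \eqref{eq: low} for a subsequence. The claim is proved.

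By Lemma \ref{lem:line}, there are $h,z\in\ell_p^2$ with $\|h\|_p=1$ and $\|z\|_p=1/k_p$, such that $h$ is the nearest point to $z$ on $\R h$. It is unique by strict convexity. Put $d=\|z-h\|_p\le1$.

Let $G,\delta,\Lambda$ be as in Lemma \ref{lem:G}. Fix $\eta\in(0,1)$ with $(1+\eta\Lambda)/k_p<L$. Put $\theta=\eta\delta/2$, take an integer $N\ge1/\theta+1/\delta+1$, and define
\[
H=(1-\eta)\sigma_\theta+\eta G:\Delta\to\Delta .
\]
Each $H(t)$ has at most $N-1$ nonzero coordinates. Moreover,
\begin{equation}\label{eq:H}
\|H(t)-t\|_\infty\ge\eta\delta-\theta=\theta,\qquad
\|H(t)-H(t')\|_p\le(1+\eta\Lambda)\|t-t'\|_{(2N)}.
\end{equation}
By compactness and uniqueness of the nearest point,
\[
\gamma:=\min\big\{\|sz-th\|_p^p-s^pd^p:\ s,t\in[0,1],\ |s-t|\ge\theta\big\}>0 .
\]
Choose $\varepsilon\in(0,1)$ so small that
\begin{equation}\label{eq:eps}
\frac{(1+\varepsilon)(1+\eta\Lambda)}{(1-\varepsilon)k_p}\le L,\qquad(1-\varepsilon)^p(1+\gamma)>(1+\varepsilon)^p .
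\end{equation}
Take $(y_n)$ from the claim, with $m=4N$.

For $b\in\R^2$ and $t\in\ell_1$, write $b\otimes t=\sum_it_i(b_1y_{2i-1}+b_2y_{2i})$. Define
\[
C=\{h\otimes t:t\in\Delta\},\qquad S(h\otimes t)=z\otimes H(t).
\]
The set $C$ is convex and weakly compact. By \eqref{eq:low}, $\|h\otimes(t-t')\|\ge(1-\varepsilon)\|t-t'\|_{(2N)}$. Thus $S$ is well defined, and its range is relatively weakly compact. It is $L$-Lipschitz by \eqref{eq:up}, \eqref{eq:H} and \eqref{eq:eps}.

Let $x=h\otimes t$, $s=H(t)$ and $D=d\|s\|_p\le1$. Since $h\otimes s\in C$,
\[
d(S(x),C)\le\|(z-h)\otimes s\|\le(1+\varepsilon)D .
\]
Let $F$ consist of the support of $s$ together with an index $i$ such that $|s_i-t_i|\ge\theta$. Then $|F|\le N$, and \eqref{eq:low} gives
\[
\|S(x)-x\|^p\ge(1-\varepsilon)^p\sum_{i\in F}\|s_iz-t_ih\|_p^p\ge(1-\varepsilon)^p(D^p+\gamma).
\]
By \eqref{eq:eps} and $D\le1$, the last quantity exceeds $(1+\varepsilon)^pD^p$. Hence $x\notin P_C(S(x))$.
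\end{proof}

The usual norm of $\ell_p$ attains this bound.

\begin{theorem}\label{th:lp}
One has $\kappa(\ell_p)=k_p$ and $\tau(\ell_p)=1/k_p$. Moreover, the following are equivalent:
\begin{enumerate}[(i)]
\item for every nonempty closed bounded convex set $C\subseteq\ell_p$ and every $L$-Lipschitz map $S:C\rightrightarrows\ell_p$ with nonempty compact convex values, there is $x\in P_C(S(x))$;
\item $L\le1/k_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider sequences \eqref{eq:data}, with the notation \eqref{eq:auvw}, and put $g(\theta)=\an{v+\theta u}^p$ for $\theta\in\R$. The function $g$ is convex. It is differentiable, since the derivative of $\|\cdot\|_p^p$ is uniformly continuous on bounded sets. For $y\in C$ and $\theta\in[0,1]$, compare $x_n$ with the point $x_n+\theta(y-x_n)\in C$. By \eqref{eq:mp},
\begin{equation}\label{eq:comp}
\|a-\theta(y-x)\|^p+g(\theta)\ge\|a\|^p+g(0).
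\end{equation}
In particular, $y=x$ gives $g(\theta)\ge g(0)$ on $[0,1]$.

Suppose $\an u>0$. By uniform convexity, $g$ has a unique minimizer $\theta_0$ on $\R$, and the last inequality shows that $\theta_0\le0$. Let $\theta_n$ minimize $\|v_n+\theta u_n\|$. Since $|\theta_n|\|u_n\|\le2\|v_n\|$, the limit of $\theta_n$ along $\U$ is finite. It minimizes $g$, so it equals $\theta_0$. Now $(1-\theta_n)u_n$ is the nearest point to $w_n$ on $\R u_n$. Lemma \ref{lem:line} yields
\begin{equation}\label{eq:theta0}
(1+|\theta_0|)\an u\le k_p\an w .
\end{equation}
Thus $\an u\le k_p\an w$ in all cases, and $\kappa(\ell_p)\le k_p$ by Lemma \ref{lem:kappa}. Theorems \ref{th:exist} and \ref{th:upper} now give the two equalities, the implication (i)$\Rightarrow$(ii), and (i) for $L<1/k_p$.

It remains to treat $L=1/k_p$. Applying the previous case to $(1-1/n)S$, we obtain $z_n\in(1-1/n)S(x_n)$ with $x_n\in P_C(z_n)$. We may assume \eqref{eq:data}. Since $d(z_n,S(x))\le L\|u_n\|+o(1)$ and $S(x)$ is compact, there is $z'\in S(x)$ with $\an{(z-z')+w}\le L\an u$. Hence
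\[
\|z-z'\|^p+\an w^p\le L^p\an u^p\le\an w^p .
\]
It follows that $z=z'\in S(x)$ and $\an u=k_p\an w$.

If $\an u>0$, then \eqref{eq:theta0} forces $\theta_0=0$. If $\an u=0$, then $g$ is constant. In both cases $g'(0)=0$. By \eqref{eq:comp}, the convex function $\theta\mapsto\|a-\theta(y-x)\|^p$ has a nonnegative right derivative at $0$. Therefore $\|z-y\|\ge\|z-x\|$ for all $y\in C$, that is, $x\in P_C(z)$.
\end{proof}

For $p=2$ and single-valued $S$, we recover the theorem of Singh and Watson \cite{SW} on bounded subsets of $\ell_2$. For $p\ne2$, Proposition \ref{prop:alg} shows that the iteration \eqref{eq:alg} can oscillate however small $L$ is, although a projected solution exists.

\section{Equivalent norms and the constant $1/2$}

The spaces $L_p$ contain weakly null sequences of different isomorphic types. One might therefore expect Corollary \ref{cor:Lp} to hold for every equivalent norm. The next theorem shows that there is no isomorphic obstruction below $1/2$, in any separable space.

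\begin{theorem}\label{th:renorm}
\begin{enumerate}[(i)]
\item Let $X$ be a separable Banach space and $0<\lambda<1$. There is an equivalent strictly convex norm on $X$, with the Kadec--Klee and Opial properties, for which
\[
K(X)\le\frac1\lambda,\qquad\kappa(X)\le1+\frac1\lambda .
\]
Consequently, for every $L<1/2$, some equivalent norm on $X$ has $(P_L)$.
\item There is a separable reflexive space on which no equivalent norm has $(P_L)$ for any $L>1/2$. The same is true of $C[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) The $\ell_2$-sum of the spaces $\ell_2,\ell_3,\ell_4,\dots$ is separable and reflexive, and it embeds in $C[0,1]$. By Theorem \ref{th:upper}, every equivalent norm on either space has threshold at most $\inf_{n\ge2}1/k_n=1/2$.

(i) The bound on $\kappa(X)$ follows from the bound on $K(X)$ and the Opial property, by \eqref{eq:uv} and Lemma \ref{lem:kappa}. The last assertion then follows from Theorem \ref{th:exist}, with $\lambda$ close to $1$. All the other properties pass to closed subspaces. Since $X$ embeds in $C[0,1]$, we may assume that $X$ has a Schauder basis $(e_i)$.

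Let $E_n$ be the basis projection onto the span of $e_1,\dots,e_n$, with $E_0=0$, and let $Q_n=I-E_n$. For the equivalent norm $|x|=\sup_{m<n}\|(E_n-E_m)x\|$, all these projections have norm at most one. Denote by $X_0$ the space of finitely supported vectors.

\smallskip
\emph{Step 1: a self-similar unit ball.} Let $\G$ be the set of all finite sums
\[
g=x_0+\lambda x_1+\lambda^2x_2+\cdots,\qquad x_k\in X_0,\quad|x_k|\le1,
\]
in which the support of $x_k$ lies to the left of the support of $x_l$ whenever $k<l$. Zero terms are allowed. Let $N$ be the Minkowski functional of the symmetric set $\conv\G$ in $X_0$. Then
\[
(1-\lambda)|x|\le N(x)\le|x|,
\]
so $N$ extends to an equivalent norm on $X$. The projections $E_n$ and $Q_n$ map $\G$ into itself, and hence have $N$-norm at most one.

The key property of $\G$ is the following. For every $n$ and every $g\in\G$, there is a number $s\ge0$ such that
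\begin{equation}\label{eq:cut}
Q_ng\in s\,\G\qquad\text{and}\qquad E_ng+\lambda s\,Q_n(\G)\subseteq\G .
\end{equation}
If $Q_ng=0$, take $s=0$. Otherwise let $k$ be the first index with $Q_nx_k\ne0$, and take $s=\lambda^k$. Then
\[
Q_ng=\lambda^k(Q_nx_k+\lambda x_{k+1}+\cdots),\qquad E_ng=\sum_{l<k}\lambda^lx_l+\lambda^kE_nx_k .
\]
The first formula gives the first part of \eqref{eq:cut}. The second shows that $E_ng$ can be continued by $\lambda^{k+1}$ times any element of $\G$ supported beyond $n$, which gives the second part.

\smallskip
\emph{Step 2: exchanging tails.} We claim that, for $b\in E_n(X)$ and $v,w\in Q_n(X_0)$,
\begin{equation}\label{eq:exchange}
N(w)<\lambda N(v)\quad\Longrightarrow\quad N(b+w)\le N(b+v).
\end{equation}
By homogeneity, it suffices to show that $N(b+v)<1$ implies $N(b+w)\le1$. Write $b+v=\sum_i\mu_ig_i$ as a convex combination of elements of $\G$. Let $s_i$ correspond to $g_i$ in \eqref{eq:cut}, and put $s=\sum_i\mu_is_i$. Then
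\[
b=\sum_i\mu_iE_ng_i,\qquad v=\sum_i\mu_iQ_ng_i,\qquad N(v)\le s .
\]
Thus $N(w)<\lambda s$, so $w=\lambda s\sum_l\nu_lg_l'$ for a convex combination of elements $g_l'\in\G$. Since $w=Q_nw$, we obtain from \eqref{eq:cut}
\[
b+w=\sum_{i,l}\mu_i\nu_l\big(E_ng_i+\lambda s_iQ_ng_l'\big)\in\conv\G .
\]
This proves \eqref{eq:exchange}.

Write $\an\cdot_N$ for limits computed with $N$. For all $b\in X$ and $v,w\in W$,
\begin{gather}
\an w_N<\lambda\an v_N\quad\Longrightarrow\quad\an{b+w}_N\le\an{b+v}_N,\label{eq:asy}\\
\an v_N\le\an{b+v}_N.\label{eq:opN}
\end{gather}
Indeed, fix $n$. A weakly null sequence differs by a norm null sequence from a sequence in $Q_n(X_0)$. Hence both statements hold with $E_nb$ in place of $b$, by \eqref{eq:exchange} and by the bound on the norm of $Q_n$. Now let $n\to\infty$.

\smallskip
\emph{Step 3: making the inequality strict.} We use the classical device of summing over tails, familiar from Kadec--Klee and Opial renormings (see \cite{vD}). Put
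\[
\nu(x)=\Big(\sum_{n\ge1}4^{-n}N\big((E_n-E_{n-1})x\big)^2\Big)^{1/2},\qquad
\|x\|'=\sum_{n\ge0}2^{-n-1}N(Q_nx)+\nu(x).
\]
The norm $\nu$ comes from an inner product, satisfies $\nu\le N$, and tends to zero along weakly null sequences. Hence $\|\cdot\|'$ is strictly convex, and $N/2\le\|\cdot\|'\le2N$. Write $\an\cdot'$ for limits in this norm. For $a\in X$ and $v\in W$,
\begin{equation}\label{eq:sum}
\an{a+v}'=\sum_{n\ge0}2^{-n-1}\an{Q_na+v}_N+\nu(a).
\end{equation}
In particular $\an v'=\an v_N$, and \eqref{eq:opN} gives the Opial property.

By \eqref{eq:lsc}, $\an{Q_na+v}_N\ge N(Q_na)$ for every $n$. If $\an v'>0$, this inequality is strict for large $n$, by \eqref{eq:opN} and $Q_na\to0$. So $\an{a+v}'>\|a\|'$, which is the Kadec--Klee property.

Finally, suppose that $\an w'<\lambda\an v'$. Choose $\theta\in(0,1)$ with $\an w'<\lambda\theta\an v'$. By \eqref{eq:asy}, \eqref{eq:sum}, convexity and the Kadec--Klee property,
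\[
\an{a+w}'\le\an{a+\theta v}'\le\theta\an{a+v}'+(1-\theta)\|a\|'<\an{a+v}' .
\]
This is the contrapositive of \eqref{eq:K} with $K=1/\lambda$.
\end{proof}

Combining this with Theorem \ref{th:upper}, we get the following.

\begin{corollary}\label{cor:star}
Let $\tau^*(X)$ be the supremum of $\tau$ over all equivalent norms on $X$. For $1<p<\infty$,
\[
\tau^*(\ell_p)=\frac1{k_p},\qquad\frac12\le\tau^*(L_p[0,1])\le\frac1{k_p}.
\]
The minimum of $\tau^*(X)$ over all separable Banach spaces is $1/2$, and it is attained by a reflexive space.
\end{corollary}

\section{Set-valued quasi variational inequalities}

Let $T:X\rightrightarrows X^*$ and $\Phi:C\rightrightarrows X$. We call $x\in C$ a projected solution of $QVI(T,\Phi)$ if there are $z\in\Phi(x)$ and $z^*\in T(z)$ such that
\[
x\in P_C(z)\qquad\text{and}\qquad\langle z^*,y-z\rangle\ge0,\quad\forall y\in\Phi(x).
\]
Such a point is also a projected solution for the bifunction $\sup_{z^*\in T(z)}\langle z^*,y-z\rangle$ used in \cite{BMR}. The first result needs no monotonicity and no condition of type $S_+$.

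\begin{theorem}\label{th:qvi}
Let $C$ and $\Phi$ satisfy (i) and (ii) of Definition \ref{def:tau}, with $\Phi$ $L$-Lipschitz and $L<1/\kappa(X)$. Let $T$ be norm-to-weak$^*$ upper semicontinuous, with nonempty convex weak$^*$ compact values. Then $QVI(T,\Phi)$ has a projected solution.
\end{theorem}

\begin{proof}
Take $A$ and $D$ as in the proof of Theorem \ref{th:exist}. The set $T(D)$ is weak$^*$ compact, hence bounded. Let $D^*$ be its weak$^*$ closed convex hull, with the weak$^*$ topology. The duality pairing is jointly continuous on $D^*\times D$. Therefore the map
\[
(x,z,z^*)\mapsto P_A(z)\times\operatorname*{argmin}_{y\in\Phi(x)}\langle z^*,y\rangle\times T(z)
\]
on $A\times D\times D^*$ has closed graph and nonempty convex values. It has a fixed point $(x,z,z^*)$, and $x\in P_C(z)$ as before.
\end{proof}

Constraints with noncompact values can also be treated. We consider moving sets and the duality map $J=\partial(\frac12\|\cdot\|^2)$. In a Hilbert space, $J$ corresponds to the bifunction $\langle z,y-z\rangle$ that appears in the examples of \cite{BMR}.

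\begin{theorem}\label{th:moving}
Let $X$ be reflexive and strictly convex, with the Opial property and $K(X)<\infty$. Let $C$ and $D$ be nonempty closed convex sets, with $C$ bounded. Let $\Phi(x)=m(x)+D$, where $m:C\to X$ is $L$-Lipschitz. If $L\,K(X)\,\kappa(X)<1$, then $QVI(J,\Phi)$ has a projected solution.
\end{theorem}

\begin{proof}
The space $X$ is reflexive, strictly convex and has the Kadec--Klee property. Hence $P_C$ and $P_D$ are single-valued and continuous. The solution of the variational inequality for $J$ on $\Phi(x)$ is the point of least norm,
\[
S(x)=m(x)+P_D(-m(x)).
\]
Thus $S$ is continuous, and its range is bounded.

Let $B\subseteq C$, $r<\chi(S(B))$ and $\rho>L\chi_C(B)$. By Lemma \ref{lem:seq}, there are $b_n\in B$ with $S(b_n)\wto s$ and $\liminf_n\|S(b_n)-s\|\ge r$. By \eqref{eq:chiLip}, we may assume that the points $z_n=-m(b_n)$ lie in a ball of radius $\rho$ and converge weakly. Then $x_n=P_D(z_n)=z_n+S(b_n)$ converges weakly too. Use the notation \eqref{eq:auvw}, with $D$ in place of $C$. We have $v_n=s-S(b_n)$, so \eqref{eq:uv} and the Opial property give
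\[
r\le\an v\le K(X)\an w\le K(X)\rho .
\]
Hence $\chi(S(B))\le K(X)L\,\chi_C(B)$. By Proposition \ref{prop:inv}, the continuous map $P_C\circ S$ leaves a nonempty compact convex set invariant. Schauder's theorem concludes the proof.
\end{proof}

\begin{remark}
In $\ell_p$, both theorems apply whenever $L<1/k_p$. By Theorem \ref{th:upper}, used with single-valued constraints, both fail for every $L>1/k_p$. In any separable reflexive space, both apply to any prescribed $L<1/2$ for a suitable norm from Theorem \ref{th:renorm}. Here, as in Section 5, the Lipschitz constant, the metric projection and the duality map all refer to the new norm.
\end{remark}

\section{Conclusions}

For the existence of projected solutions of contractive problems, nonexpansiveness of the metric projection can be replaced by a condition on weakly null sequences, namely $K(X)<\infty$. Among spaces with the Kadec--Klee property, this condition is also necessary. It separates $\ell_p$, where the threshold is $1/k_p$, from $L_p$ and $W_0^{1,p}$, where the threshold is zero for $p\ne2$. It is a property of the norm and not of the topology: every separable space satisfies it after renorming, with optimal universal threshold $1/2$.

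Three questions are left open. The first is the exact value of $\tau^*(L_p)$ in Corollary \ref{cor:star}. The second is whether every separable space has a single equivalent norm with $(P_L)$ for all $L<1/2$. The third is the form of the criterion in spaces without the Kadec--Klee property.

\end{document}
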